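\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\ab}{{\mathbf a}}
\newcommand{\yb}{{\mathbf y}}
\newcommand{\Sc}{{\mathcal S}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Minimum Error of Dynamic Support Tracking with Multiple Measurement Vectors in a Gaussian Large System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Lee and Ye showed that compressive MUSIC tracks a time varying joint support exactly from $r$ noiseless snapshots per frame. Their guarantee allows $r-1$ new indices per frame and needs twice as many sensors as targets. We determine how far these limits move in a Gaussian large system when a delay and a fraction of errors are allowed. The $m\times n$ sensing matrix, the amplitudes and the noise have independent Gaussian entries, $r$ and the noise level are fixed, and $m\ll n\le m^{O(1)}$. The targets, whose number is proportional to $m$, have random indices and independent lifetimes, and the initial support is known. The critical number of arrivals per frame is then of order $rm/\log(n/m)$, even with more targets than sensors. For every lifetime law of finite mean and all but countably many arrival rates on this scale, we compute the minimum support error over $W$ mean lifetimes, as $m\to\infty$ and then $W\to\infty$. The lower bound holds for all estimators. A polynomial-time tracker comes arbitrarily close to it with a delay proportional to the mean lifetime.
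\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ollowing} a changing set of active sources with a fixed sensor array is a basic task in radar, random access and biomedical imaging. In the multiple measurement vector (MMV) formulation, frame $t$ consists of $r$ snapshots
\begin{equation}\label{eq:model}
Y(t)=AX(t)+N(t),\qquad A\in\mathbb R^{m\times n},\quad X(t)\in\mathbb R^{n\times r}.
\end{equation}
We want to estimate the set $S(t)$ of nonzero rows of $X(t)$, which has about $k$ elements and gains $u$ new ones per frame.

For $r=1$, modified-CS uses the previous support to relax the restricted isometry conditions of compressed sensing \cite{VL}, and its error stays bounded over time under further assumptions on the signal \cite{ZV}. Kim, Lee and Ye \cite{KLY} asked what several snapshots add. Their tracker is exact on noiseless data if $u\le r-1$ and $\delta_{2k}(A)<1$, which forces $m\ge2k$. Their analysis of noisy data keeps the bound $u\le r-1$ and needs $m>k+r$. These conditions are sufficient. They do not tell us how fast a support can change before tracking fails, or how much of it can be recovered beyond that point.

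We answer both questions in a large system with the Gaussian matrices, amplitudes and noise used in the simulations of \cite{KLY}. Let $n/m\to\infty$ with $n\le m^{O(1)}$, let $k/m\to\gamma$, and let $u\sim\lambda rm/\log(n/m)$. Let $M(x)$ be the share of the support occupied by the longest-lived fraction $x$ of the arrivals. When the maximizer below is unique, we show that the minimum number of support errors per target over a long horizon is
\begin{equation}\label{eq:main}
1-M(x_*),\qquad x_*=\arg\max_{0\le x\le1}\big\{I(\gamma M(x))-\lambda x\big\},
\end{equation}
where $I$ is the elementary function in \eqref{eq:I}. For example, if all lifetimes are equal, the error jumps from $0$ to $1$ at
\[
u=I(\gamma)\,\frac{rm}{\log(n/m)}.
\]
This exceeds $r-1$ by a factor of order at least $m/\log(n/m)$, and $I(\gamma)>0$ for every $\gamma$. Moreover, the error \eqref{eq:main} is approached in polynomial time by a regularized form of the deletion and addition recursion of \cite{KLY}. The reason is that the targets are born at different times, so the older targets, once found, help to find the younger ones.

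Unlike the noiseless guarantee of \cite{KLY}, ours is probabilistic, counts the fraction of errors, and uses a delay. We show that the last two features cannot be avoided in this model. Exponential lifetimes force a positive error at every $\lambda>0$, and for equal lifetimes a vanishing error requires a delay proportional to the lifetime.

Section~\ref{sec:review} reviews recovery with a partially known support and related work. Section~\ref{sec:main} gives the model, the tracker and the lower bounds. Section~\ref{sec:num} evaluates the formula, and Section~\ref{sec:conc} concludes. The theorems are proved in the appendices.

\subsection{Notations and Mathematical Preliminaries}

We write $\ab_j$ for the $j$-th column of $A$, $A_J$ for the columns indexed by $J$, and $A^*$ for the transpose. The orthogonal projection onto the range of $A$ is $P_{R(A)}$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Logarithms are natural. ``With high probability'' (w.h.p.) means with probability tending to one, and $o(\cdot)$ bounds on random quantities hold in probability.

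We use two standard facts \cite{DS}. A $C$-Lipschitz function of a standard Gaussian vector differs from its median by more than $\epsilon$ with probability at most $2e^{-\epsilon^2/2C^2}$. An $m\times l$ matrix with i.i.d.\ $\mathcal N(0,1/m)$ entries has spectral norm at most $2+\sqrt{l/m}$ with probability at least $1-e^{-m/2}$.

\section{Recovery with a Partially Known Support: A Review}\label{sec:review}

Suppose that a part $J$ of the support is known. The generalized MUSIC criterion \cite{CSM,LBJ} projects out $A_J$ and compares each remaining column with the range of the projected snapshots. When many targets are still unknown, it is natural to treat them as white noise and to soften the projection. For unit-variance amplitudes and noise variance $\sigma^2$, put
\begin{equation}\label{eq:Sigma}
v=\gamma+\sigma^2,\qquad \bar\gamma=\gamma+\sigma^2/2,\qquad
\Sigma_J=A_JA_J^*+(v-|J|/m)\,\mathrm{Id}\quad(|J|\le\bar\gamma m).
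\end{equation}
The filter $\Sigma_J^{-1}$ is of the kind used in the likelihood updates of \cite{TF,FHJC}. Its behaviour follows from the Marchenko--Pastur law.

\begin{theorem}[see \cite{TV}]\label{thm:MP}
Let $G$ be $m\times l$ with i.i.d.\ $\mathcal N(0,1/m)$ entries, let $l/m\to\beta\ge0$, and let $s>0$. Let $\rho$ be the positive root of $1/\rho=s+\beta/(1+\rho)$. Then, in probability,
\[
\tfrac1m\tr(GG^*+s\,\mathrm{Id})^{-1}\to\rho,\qquad
\tfrac1m\log\det(GG^*+s\,\mathrm{Id})\to\beta\log(1+\rho)-\log\rho+s\rho-1 .
\]
\end{theorem}

For $s=v-\beta$ and $0\le\beta\le\bar\gamma$, the root is
\[
\rho(\beta)=\frac{2}{v-1+\sqrt{(v+1)^2-4\beta}}.
\]
It is smooth and increasing, and $\rho(0)=1/v$. The second limit equals $\log v-2I(\beta)$, where
\begin{equation}\label{eq:I}
I(\beta)=\frac12\Big[\log(v\rho)-\beta\log(1+\rho)+\frac{\beta\rho}{1+\rho}\Big],\qquad\rho=\rho(\beta).
\end{equation}
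Let $\phi(x)=\frac12(x-1-\log x)$ for $x\ge1$ and $\phi(x)=0$ for $x<1$. The expression for the second limit is stationary in $\rho$ at the root, so differentiation gives
\[
I(0)=0,\qquad I'(\beta)=g(\beta):=\phi(1+\rho(\beta)).
\]
Thus $I$ is increasing and strictly convex. One can read $g(\beta)$ as the evidence that one snapshot gives about a new target when $\beta m$ others are known.

The closest information theoretic results concern a constant support. Jin and Rao \cite{JR} found a sharp threshold for a fixed number of targets. For $k>m$, scaling laws were obtained in \cite{FHJC} and, with a fresh matrix for each snapshot, in \cite{RMT}. Reeves, Xu and Zadik \cite{RXZ} proved an all-or-nothing transition for a single binary vector. For changing supports, a message passing tracker was proposed in \cite{ZS}, and detection from noisy samples of single coordinates was studied in \cite{CT}. We know of no earlier exact evaluation of the tracking error for \eqref{eq:model}.

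Our proofs borrow several ideas. Staggered signals allow successive decoding at the sum capacity in layered and multiple access transmission \cite{Fos,Hou,TS}. Rate splitting \cite{RU} and spatially coupled sensing \cite{DJM} obtain similar effects by design, and repeated thresholding is the basis of the decoder in \cite{JB}. Here nothing is designed: the matrix is i.i.d., the birth and death times are unknown, and some targets may be impossible to find. We choose the decoding order by a minimum norm argument in the manner of \cite{Fuj}. The lower bound compares the truth with a posterior sample, a device used for planted subgraphs in \cite{LPRZ}.

\section{Optimal Support Tracking in a Large System}\label{sec:main}

\subsection{Large System Model}

\begin{definition}\label{def:model}
Fix an integer $r\ge1$, positive numbers $\gamma,\lambda,\sigma^2,W$, and a nonincreasing function $\tau:(0,1)\to(0,\infty)$ with integral $1$. Let $m\to\infty$ with
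\[
L:=\log\frac nm\to\infty,\qquad L=O(\log m),\qquad \frac km\to\gamma,\qquad\frac{uL}{rm}\to\lambda .
\]
Put $\ell=k/u$ and $T=\lfloor W\ell\rfloor$. The large system dynamic MMV problem is as follows.
\begin{itemize}
\item At each integer time $t\le T$, $u$ targets are born. Each has an independent mark $\xi$, uniform on $(0,1)$, and is alive for $\lceil\ell\tau(\xi)\rceil$ consecutive frames from its birth. The birth times and marks form the \emph{schedule}.
\item The targets alive at some time in $[0,T]$ receive distinct, uniformly random indices in $\{1,\dots,n\}$. (They number $O(m)$ w.h.p., and we ignore the event that they outnumber the indices.) The set of these indices is $\Sc$, and those alive at time $t$ form $S(t)$.
\item In \eqref{eq:model}, the entries of $A$ are $\mathcal N(0,1/m)$, the entries of the rows $S(t)$ of $X(t)$ are $\mathcal N(0,1)$, and the entries of $N(t)$ are $\mathcal N(0,\sigma^2)$. All are independent, also across frames.
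\end{itemize}
An estimator knows the parameters and observes $A$, $S(0)$ and $Y(1),\dots,Y(T)$. Its error is
\[
\mathcal E=\frac1{kT}\sum_{t=1}^T|\hat S(t)\,\triangle\,S(t)|.
\]
\end{definition}

The mean lifetime is asymptotic to $\ell$, and $r\ell/L\to\gamma/\lambda$. Every law on $(0,\infty)$ with mean $1$ is the law of $\tau(\xi)$ for some such $\tau$. The empty estimate has error $1+o(1)$. Define
\[
M(x)=\int_0^x\tau(\xi)\,d\xi,\qquad\Phi(x)=I(\gamma M(x))-\lambda x\qquad(0\le x\le1),
\]
and let $x_-$ and $x_+$ be the smallest and the largest maximizer of $\Phi$. Since $x_+(\lambda')\le x_-(\lambda)$ whenever $\lambda'>\lambda$, we have $x_-=x_+$ for all but countably many $\lambda$.

\subsection{The Tracker}

The tracker has parameters $h,\kappa>0$ and an integer $q_0$. It divides time into blocks of $\lceil h\ell\rceil$ frames. The $p=r\lceil h\ell\rceil$ snapshots of block $b$ form a matrix $Y_b$.

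\begin{definition}\label{def:energy}
Take a set of blocks and a list $J_b\subset\{1,\dots,n\}$ for each of them. Place the matrices $\Sigma_{J_b}^{-1}Y_b$ side by side and scale each column to unit length, obtaining $V$. Let $U$ be a matrix with orthonormal columns nearest to $V$ in Frobenius norm, and let $U_b$ be its part belonging to block $b$. The \emph{energies} and the \emph{score} of an index $j$ are
\[
\eta_b(j)=\frac mp\|U_b^*\ab_j\|^2,\qquad\zeta(j)=p\sum_b\phi(\eta_b(j)).
\]
\end{definition}

Start with the confirmed set $C_0=S(0)$. When block $q=1,2,\dots$ is complete, do the following.
\begin{itemize}
\item {\bf [Support deletion]} Put $G_q=\{j:\frac mp\|P_{R(Y_q)}\ab_j\|^2\ge1+\frac1{2v}\}$. For each $b\le q$, set $J_b=C_{q-1}\cap G_b$. Stop if a list has more than $\bar\gamma m$ elements.
\item {\bf [Support addition]} Compute the scores for blocks $1,\dots,q$ with these lists, and put
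\[
C_q=C_{q-1}\cup\{j:\zeta(j)\ge(1+\kappa)L\}.
\]
\item {\bf [Output]} If $q>q_0$, report $\hat S(t)=C_q\cap G_{q-q_0}$ for every frame $t$ of block $q-q_0$.
\end{itemize}
Each round uses one singular value decomposition and polynomially many other operations.

\begin{theorem}\label{thm:tracker}
In the model of Definition~\ref{def:model}, for every $\epsilon>0$ there are $h,\kappa,q_0$ and $D$, all independent of $W$, with the following property. The tracker has delay at most $D\ell$, and for every fixed $W$, w.h.p.,
\[
|\hat S(t)\,\triangle\,S(t)|\le\big(1-M(x_-)+\epsilon\big)k\qquad\text{for all }1\le t\le T-D\ell .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

\subsection{Lower Bounds}

The next two results hold for all estimators, whatever their running time.

\begin{theorem}\label{thm:lower}
In the model of Definition~\ref{def:model}, for every $\epsilon>0$ there is $W_0$ such that, for every fixed $W\ge W_0$ and every estimator,
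\[
\liminf_{m\to\infty}\E\,\mathcal E\ge1-M(x_+)-\epsilon .
\]
This remains true if the estimator is given the schedule.
\end{theorem}

\begin{theorem}\label{thm:delay}
In the model of Definition~\ref{def:model}, let $\tau\equiv1$, $D\ge0$ and $W\ge D+1$. At the frame $t=T-\lfloor D\ell\rfloor$, every estimator satisfies
\[
\liminf_{m\to\infty}\frac1k\,\E|\hat S(t)\,\triangle\,S(t)|\ge\min\Big\{1,\ \frac{\lambda}{\gamma g(\gamma)}-D\Big\}.
\]
\end{theorem}
\begin{IEEEproof}[Proof of Theorems~\ref{thm:lower} and~\ref{thm:delay}]
See Appendix~C.
\end{IEEEproof}

\begin{corollary}\label{cor}
In the model of Definition~\ref{def:model}, let $m\to\infty$ and then $W\to\infty$. If $\Phi$ has a unique maximizer $x_*$, the minimum of $\E\,\mathcal E$ over all estimators tends to $1-M(x_*)$. This minimum tends to zero if $\lambda<\lambda_*$ and stays bounded away from zero if $\lambda>\lambda_*$, where
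\[
\lambda_*=\inf_{0\le x<1}\frac{I(\gamma)-I(\gamma M(x))}{1-x}.
\]
\end{corollary}
\begin{IEEEproof}
Let the tracker report the empty set whenever it has no output, or an output with more than $3k$ elements. Its error is then bounded on the schedules fixed in Appendix~A, and the last $D\ell$ frames contribute at most $O(D/W)$. Theorems~\ref{thm:tracker} and~\ref{thm:lower} now give the first claim. If $\lambda<\lambda_*$ then $x_-=1$, and if $\lambda>\lambda_*$ then $x_+<1$.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:num}

The numbers below are evaluations of the limiting formulas, not simulations. We take $m=2k$ and the signal to noise ratio of $40$ dB used in \cite{KLY}, so that $\gamma=1/2$ and $\gamma/\sigma^2=10^4$.

For equal lifetimes, $M(x)=x$ and $\Phi$ is strictly convex. The minimum error is therefore $0$ for $\lambda<I(\gamma)$ and $1$ for $\lambda>I(\gamma)$, with $I(\gamma)\approx2.21$. If the lists were left empty, the score of a typical target would reach the threshold only for $\lambda\le\gamma g(0)\approx0.23$. Using the confirmed targets thus gains a factor of almost ten. With twice as many targets as sensors, $I(2)$ tends to $(1-\log2)/2\approx0.15$ as $\sigma\to0$.

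For exponential lifetimes, $\tau(\xi)=-\log\xi$ and $M(x)=x(1-\log x)$. Here $\Phi'(0+)=\infty$ and $\Phi'(1)=-\lambda$, so the minimum error lies strictly between $0$ and $1$ for every $\lambda$. Writing $x_*=e^{-\theta}$, it equals $1-(1+\theta)e^{-\theta}$, where
\[
\gamma\theta\,g\big(\gamma(1+\theta)e^{-\theta}\big)=\lambda .
\]
At $\lambda=1$ this equation has roots near $4\cdot10^{-4}$, $0.72$ and $4.05$. The last is a local maximum of $\Phi$ and corresponds to an error of $0.91$. The first is the global maximum, with error about $8\cdot10^{-8}$. By Theorem~\ref{thm:tracker}, the tracker is not trapped at the local maximum.

\section{Conclusion}\label{sec:conc}

In the Gaussian large system, once a delay and a fraction of errors are allowed, the limit of $r-1$ changes per frame is replaced by the scale $rm/\log(n/m)$, and the targets may outnumber the sensors. We found the minimum error on this scale and showed that a polynomial-time tracker approaches it. Our results do not cover designed sensing matrices, correlated amplitudes, or horizons that grow quickly compared with the lifetime. We also do not know whether the same error can be reached in polynomial time without the initial support.

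\section*{Appendix A\\ Common Estimates}

Implied constants may depend on all fixed parameters. The one exception is that the constants in $O(h)$ depend on neither $h$ nor $W$.

W.h.p.\ the schedule has the following properties, uniformly in $x\in[0,1]$ and in $t$.
\begin{itemize}
\item[(S1)] For $0\le t\le T$, the targets alive at $t$ with mark at most $x$ number $kM(x)+o(m)$.
\item[(S2)] The reciprocals of the lifetimes of these targets sum to $ux+o(u)$.
\item[(S3)] For $-a\ell\le t\le T$, with $a$ any constant, the targets born at $t$ with mark at most $x$ number $ux+o(u)$.
\end{itemize}
Indeed, each quantity is a sum of independent variables in $[0,1]$, and the means are $kM(x)+O(u)$, $ux$ and $ux$. For fixed $x$, apply Chebyshev's inequality and a union bound over the $O(L)$ values of $t$. Monotonicity in $x$ gives uniformity. From now on we fix schedules with these properties. In particular, $|S(t)|=k+o(m)$ and $|\Sc|=O(m)$.

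Given $A$ and the indices, the snapshots are independent centered Gaussian vectors. Those of frame $t$ have covariance $\Gamma_t=A_{S(t)}A_{S(t)}^*+\sigma^2\mathrm{Id}$. Put
\[
\Omega_{J,t}=\Sigma_J^{-1}\Gamma_t\Sigma_J^{-1},\qquad\omega_{J,t}=\tfrac1m\tr\Omega_{J,t}.
\]

\begin{lemma}\label{lem:rmt}
Fix the indices. W.h.p., $\|A_\Sc\|=O(1)$ and the following hold uniformly over $1\le t\le T$ and all $J\subset\{1,\dots,n\}$ with $\beta:=|J|/m\le\bar\gamma$:
\begin{align}
&\tfrac1m\log\det\Sigma_J=\log v-2I(\beta)+o(1),\label{eq:a}\\
&|\omega_{J,t}-\rho(\beta)|\le c_0|J\setminus S(t)|/m+o(1),\label{eq:b}\\
&\tfrac1m\sum_{j\in\Sc\setminus J}\big(\ab_j^*\Omega_{J,t}\ab_j-\omega_{J,t}-\rho(\beta)^2\,\mathbf 1_{j\in S(t)}\big)^2=o(1).\label{eq:c}
\end{align}
Here $c_0$ depends only on $\sigma$.
\end{lemma}
\begin{IEEEproof}
Choose a constant $C$ such that $A$ lies w.h.p.\ in the convex set $\mathcal A=\{\|A_\Sc\|\le C\}$. Write $F=\Sigma_J^{-1}$. Since $v-\beta\ge\sigma^2/2$, we always have
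\begin{equation}\label{eq:F}
\|F\|\le2/\sigma^2,\qquad\|FA_J\|^2\le1/(2\sigma^2).
\end{equation}

First take any deterministic sequence of pairs $(J,t)$, and write $S=S(t)$. Theorem~\ref{thm:MP}, applied along subsequences on which $\beta$ converges, gives \eqref{eq:a} and $\frac1m\tr F=\rho(\beta)+o(1)$.

The matrix $A_{S\setminus J}$ is independent of $F$. Hence, in $\omega_{J,t}$, we may replace $A_{S\setminus J}A_{S\setminus J}^*$ by its mean $(|S\setminus J|/m)\mathrm{Id}$ at a cost of $o(1)$. Put $e=|J\setminus S|/m$. Since $|S\setminus J|/m=\gamma-\beta+e+o(1)$, this replaces $\Gamma_t$ by $\Sigma_J+(e+o(1))\mathrm{Id}-A_{J\setminus S}A_{J\setminus S}^*$. Therefore
\[
\omega_{J,t}=\rho(\beta)+\tfrac em\tr F^2-\tfrac1m\|FA_{J\setminus S}\|_F^2+o(1),
\]
and \eqref{eq:b} follows from \eqref{eq:F}.

For $j\in\Sc\setminus J$, write $\Gamma_t=\Gamma'+\mathbf 1_{j\in S}\,\ab_j\ab_j^*$. Then $F$ and $\Gamma'$ are independent of $\ab_j$, and
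\[
\ab_j^*\Omega_{J,t}\ab_j=\ab_j^*F\Gamma'F\ab_j+\mathbf 1_{j\in S}(\ab_j^*F\ab_j)^2 .
\]
For a fixed symmetric $B$, the form $\ab_j^*B\ab_j$ has mean $\frac1m\tr B$ and variance at most $2\|B\|^2/m$. On $\mathcal A$ we also have $\frac1m\tr F\Gamma'F=\omega_{J,t}+O(1/m)$. So each summand in \eqref{eq:c} tends to zero in probability, uniformly in $j$. The summands are bounded on $\mathcal A$, which gives \eqref{eq:c}.

It remains to prove uniformity. By \eqref{eq:F}, the map $A\mapsto F$ is $O(1)$-Lipschitz in Frobenius norm. On $\mathcal A$, the same then holds for $\Omega_{J,t}$ and $A_\Sc^*\Omega_{J,t}A_\Sc$. Consequently $\omega_{J,t}$ and the square root of the left side of \eqref{eq:c} are $O(m^{-1/2})$-Lipschitz on $\mathcal A$. So is the left side of \eqref{eq:a}, whose gradient is $\frac2mFA_J$. Extend these three functions to all matrices with the same Lipschitz constants. Their medians obey the estimates just proved, uniformly in $(J,t)$ because the sequence was arbitrary. The entries of $A$ have variance $1/m$, so a deviation of $\epsilon$ from a median has probability at most $2e^{-c\epsilon^2m^2}$. A union bound over the $e^{O(m\log m)}$ pairs $(J,t)$ completes the proof.
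\end{IEEEproof}

\begin{lemma}\label{lem:orth}
Let $V$ have $d=O(\log m)$ independent centered Gaussian columns and at least $d$ rows. Suppose that the covariances of the columns have spectral norm $O(1/m)$ and trace $O(1)$, and put $\Lambda=\E V^*V$. For fixed $\epsilon>0$ and large $m$, with probability at least $1-e^{-c\epsilon^2md}$, there is a matrix $V_0$ with $V_0^*V_0=\Lambda$ and $\|V-V_0\|_F\le\epsilon\sqrt d$.
\end{lemma}
\begin{IEEEproof}
Each entry of $V^*V$ has variance $O(1/m)$, so $\|V^*V-\Lambda\|=o(1)$. By the polar decomposition, the distance from $V$ to $\{V_0:V_0^*V_0=\Lambda\}$ is at most
\[
\|(V^*V)^{1/2}-\Lambda^{1/2}\|_F\le\sqrt d\,\|V^*V-\Lambda\|^{1/2}.
\]
Its median is thus $o(\sqrt d)$. The distance is an $O(m^{-1/2})$-Lipschitz function of a standard Gaussian vector, and concentration gives the claim.
\end{IEEEproof}

\section*{Appendix B\\ Proof of Theorem~\ref{thm:tracker}}

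Fix the indices. There are at most $W/h=O(1)$ blocks, and $p/L\to h\gamma/\lambda$.

The lists used by the tracker depend on the data, so we need estimates that hold for all lists at once. Call a family $(J_b)$, indexed by any set of blocks, \emph{$\delta_0$-admissible} if
\[
|J_b\setminus\Sc|\le\delta_0m\quad\text{and}\quad|J_b\setminus S(t)|\le3hk\qquad\text{for all $b$ and all $t$ in block $b$.}
\]
Write $\beta_b=|J_b|/m$. We take $h$ so small, depending on $\gamma$ and $\sigma$ only, that admissibility implies $\beta_b\le\bar\gamma$ and, through \eqref{eq:b}, $\omega_{J_b,t}\ge1/(2v)$.

\begin{lemma}\label{lem:energy}
For every $\delta>0$ there is $\delta_0>0$ such that w.h.p.\ every $\delta_0$-admissible family has the following properties.
\begin{itemize}
\item[(a)] At most $\delta m$ indices outside $\Sc\cup\bigcup_bJ_b$ have $\zeta(j)\ge(1+\kappa)L$.
\item[(b)] For each $b$, all but $\delta m$ indices $j\in\Sc\setminus J_b$ satisfy $|\eta_b(j)-\bar\eta_b(j)|\le\delta$. Here $\bar\eta_b(j)$ is the average, over the frames $t$ of block $b$, of $1+\mathbf 1_{j\in S(t)}\,\rho(\beta_b)^2/\omega_{J_b,t}$.
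\end{itemize}
\end{lemma}
\begin{IEEEproof}
There are at most $\exp((W/h)\delta_0mL+O(m))$ admissible families. It suffices to show that a fixed family fails with probability at most $e^{-cmL}$, with $c>0$ independent of $\delta_0$. For (b) we do this conditionally on an $A$ that satisfies Lemma~\ref{lem:rmt}.

(a) The columns in question are independent of one another and of $U$. Given $U$, the variables $p\eta_b(j)$ are therefore independent $\chi^2_p$ variables. Chernoff's bound gives $\Pr[p\phi(\eta_b(j))\ge y]\le e^{-y}$ for $y>0$. Thus $\zeta(j)$ is stochastically dominated by a sum of $O(1)$ standard exponential variables, and for large $m$ it reaches $(1+\kappa)L$ with probability at most $e^{-(1+\kappa/2)L}$. The probability that $\delta m$ indices do so is at most
\[
\Big(\frac{en}{\delta m}\,e^{-(1+\kappa/2)L}\Big)^{\delta m}=\exp\big(-\kappa\delta mL/2+O(m)\big).
\]

(b) Let $\tilde V$ have the columns $\Sigma_{J_b}^{-1}\yb/\sqrt{m\omega_{J_b,t}}$, where $\yb$ runs over the snapshots and $t,b$ are the frame and block of $\yb$. These columns are independent Gaussian vectors whose covariances have trace $1$ and norm $O(1/m)$. Let $\Delta$ be the distance from $\tilde V$ to the set of matrices with orthonormal columns. Since $V$ is the matrix with unit columns nearest to $\tilde V$, we have $\|V-\tilde V\|_F\le\Delta$. It follows that $\|U-V\|_F\le2\Delta$ and $\|U-\tilde V\|_F\le3\Delta$. For any fixed $\epsilon'>0$, Lemma~\ref{lem:orth} gives $\Delta\le\epsilon'\sqrt p$ except with probability $e^{-cmL}$.

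Put $\mu_b(j)=\frac mp\E\|\tilde V_b^*\ab_j\|^2$. This is the block average of $\ab_j^*\Omega_{J_b,t}\ab_j/\omega_{J_b,t}$, and it is $O(1)$ for $j\in\Sc$. For a matrix $B$ of the same shape as $\tilde V$, define
\[
f(B)^2=\frac1m\sum_b\sum_{j\in\Sc}\Big(\sqrt{m/p}\,\|B_b^*\ab_j\|-\sqrt{\mu_b(j)}\Big)^2 .
\]
The function $f$ is Lipschitz with constant $\|A_\Sc\|/\sqrt p$. The variable $Z=\frac mp\|\tilde V_b^*\ab_j\|^2$ is an average of $p$ independent squared Gaussians of bounded variance, so
\[
\E\big(\sqrt Z-\sqrt{\E Z}\big)^2\le\operatorname{Var}(Z)/\E Z=O(1/p).
\]
Hence $\E f(\tilde V)^2=O(1/p)$. As a function of standard Gaussians, $f(\tilde V)$ is $O((mp)^{-1/2})$-Lipschitz. So $f(\tilde V)\le\epsilon'$ except with probability $e^{-cmL}$.

Together these bounds give $f(U)=O(\epsilon')$. If $\epsilon'$ is small enough, then for each $b$ all but $\delta m/2$ indices in $\Sc$ have $|\eta_b(j)-\mu_b(j)|\le\delta/2$. Finally, \eqref{eq:c} gives $\sum_{j\in\Sc\setminus J_b}(\mu_b(j)-\bar\eta_b(j))^2=o(m)$.
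\end{IEEEproof}

Next we find an order in which the targets can be confirmed. It is used only in the analysis. Measure time in units of $\ell$. For an integer $N_0$ and $1\le i<N_0$, a target has \emph{type} $i$ if its mark lies in $((i-1)/N_0,i/N_0]$. Its lifetime is then at least $\tau_i=\tau(i/N_0)$.

Given a set $E$ of types and offsets $c\in\mathbb R^E$, a target of type $i\in E$ born at time $s$ is \emph{due} at time $s+c_i$. With $|\cdot|$ denoting length, put
\begin{equation}\label{eq:wave}
\beta_c(y)=\frac\gamma{N_0}\sum_{i\in E}\big|[y-\tau_i,y]\cap(-\infty,-c_i]\big|,\qquad
\psi_i(c)=\gamma\int_{-c_i}^{\tau_i-c_i}g(\beta_c(y))\,dy .
\end{equation}
By (S3), at least $m\beta_c(y-z)-o(m)$ targets are alive at time $y$ and due by time $z$. The function $\beta_c$ is nonincreasing and $\gamma$-Lipschitz.

\begin{lemma}\label{lem:wave}
For every $\epsilon>0$ there are $N_0$, a possibly empty set $E$ and offsets $c_i\ge\tau_i+1$ such that
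\[
\frac1{N_0}\sum_{i\in E}\tau_i\ge M(x_-)-\epsilon/2\qquad\text{and}\qquad\psi_i(c)>\lambda\quad\text{for all }i\in E.
\]
\end{lemma}
\begin{IEEEproof}
For a set $E$ of types, write $\bar\tau(E)=\sum_{i\in E}\tau_i/N_0$ and $\Phi_0(E)=I(\gamma\bar\tau(E))-\lambda|E|/N_0$. Let $E$ be a maximizer of $\Phi_0$ that is minimal under inclusion.

Taking the initial segments of types as competitors shows that $\Phi_0(E)\ge\max\Phi-o(1)$ as $N_0\to\infty$. Define $x$ by $M(x)=\bar\tau(E)$. Since $\tau$ is nonincreasing, $x\le|E|/N_0$, and so $\Phi(x)\ge\Phi_0(E)$. Every limit point of $x$ therefore maximizes $\Phi$. This gives the first assertion for large $N_0$.

Fix such an $N_0$ and assume $E\ne\emptyset$. Almost everywhere, $-\beta_c'$ is $\gamma/N_0$ times the sum of the indicators of the intervals $[-c_i,\tau_i-c_i]$. Hence, for every $c$,
\begin{equation}\label{eq:sum}
\frac1{N_0}\sum_{i\in E}\psi_i(c)=-\int g(\beta_c(y))\beta_c'(y)\,dy=I(\gamma\bar\tau(E)).
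\end{equation}
The map $\psi$ is continuous. It is unchanged if all these intervals are translated together, or if a gap in their union is closed. Its range is thus the image of a compact set, and we can choose $c$ to minimize $\sum_i\psi_i(c)^2$.

Let $E'$ be the set of types at which $\psi_i(c)$ is smallest. For $z\ge0$, put $\Delta(z)=\psi(c+z\mathbf 1_{E'})-\psi(c)$. We claim that $\Delta(z)=0$ for all $z$. This is clear if $E'=E$. Otherwise, let $\theta>0$ be the gap between the two smallest values of $\psi_i(c)$. Substituting $y-c_i$ for $y$ in \eqref{eq:wave} shows that $\psi_i$ is a nondecreasing function of the differences $c_i-c_{i'}$. So $\Delta_i(z)\ge0$ on $E'$ and $\Delta_i(z)\le0$ elsewhere. By \eqref{eq:sum} these numbers sum to zero. The shift therefore changes $\sum_i\psi_i^2$ by at most
\[
-\theta\|\Delta(z)\|_1+\|\Delta(z)\|_1^2 .
\]
By the choice of $c$, $\|\Delta(z)\|_1$ never lies in $(0,\theta)$. The claim follows by continuity.

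For large $z$, the intervals of $E'$ lie to the left of all the others. Across them, the profile in \eqref{eq:wave} falls from $\gamma\bar\tau(E)$ to $\gamma\bar\tau(E\setminus E')$. As in \eqref{eq:sum},
\[
\frac{|E'|}{N_0}\min_i\psi_i(c)=I(\gamma\bar\tau(E))-I(\gamma\bar\tau(E\setminus E'))>\lambda\frac{|E'|}{N_0},
\]
where the inequality holds because $E$ is a minimal maximizer. Finally, add a common constant to the offsets so that $c_i\ge\tau_i+1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tracker}]
Take $E$ and $c$ from Lemma~\ref{lem:wave}, and choose $\kappa>0$ with $\psi_i(c)\ge(1+2\kappa)\lambda$ for all $i\in E$. Up to $o(1)$, block $b$ covers the times $((b-1)h,bh]$. At most $2hk+o(m)$ targets are born or die in a block, because there are $hk+o(m)$ births and the population stays at $k+o(m)$.

Apply Lemma~\ref{lem:energy}(b) to a single block with an empty list. In that case $U$ is an orthonormal basis of $R(Y_b)$, $\rho(0)=1/v$ and $\omega_{\emptyset,t}=1/v+o(1)$. Thus, with $o(m)$ exceptions, an index in $\Sc$ belongs to $G_b$ if it is alive throughout block $b$, and does not if it is never alive in that block.

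We prove by induction on $q$ that, w.h.p., the tracker has not stopped and
\begin{itemize}
\item[$(P_q)$] $|C_q\setminus\Sc|=o(m)$, and $C_q$ contains all but $o(m)$ of the targets in $\Sc$ that are due by time $qh$.
\end{itemize}
Every target in $\Sc$ born by time $0$ lies in $C_0=S(0)$, so $(P_0)$ holds.

Assume $(P_{q-1})$. By the description of $G_b$, the lists $J_b=C_{q-1}\cap G_b$ satisfy $|J_b\setminus S(t)|\le2hk+o(m)$ for $t$ in block $b$. They are therefore w.h.p.\ $\delta_0$-admissible for any fixed $\delta_0$, and the tracker does not stop. Lemma~\ref{lem:energy}(a), with $\delta$ arbitrarily small, gives $|C_q\setminus\Sc|=o(m)$. Also, for every time $y$ in block $b$,
\begin{equation}\label{eq:betab}
\beta_b\ge\beta_c(y-(q-1)h)-2h\gamma-o(1).
\end{equation}

Now consider a target $j\notin C_{q-1}$ of type $i\in E$, born at a time $s>0$, with $(q-1)h<s+c_i\le qh$. Since $c_i\ge\tau_i+1$, all blocks inside $[s,s+\tau_i)$ have been observed. They cover this interval except for a length of $2h+o(1)$, and $j$ is alive throughout each of them. For $y$ in such a block, \eqref{eq:betab} gives $\beta_b\ge\beta_c(y-s-c_i)-O(h)$.

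By Lemma~\ref{lem:energy}(b) and \eqref{eq:b}, all but $o(m)$ of these targets have $\eta_b(j)\ge1+\rho(\beta_b)-O(h)$ in each such block. The functions $\phi$ and $\rho$ are nondecreasing and Lipschitz, and $\phi\ge0$. Hence
\[
\zeta(j)\ge r\ell\Big[\int_s^{s+\tau_i}g\big(\beta_c(y-s-c_i)\big)\,dy-O(h)\Big]
\ge\frac L\lambda\big(\psi_i(c)-O(h)\big).
\]
For $h$ small enough, independently of $W$, this is at least $(1+\kappa)L$. This proves $(P_q)$. There are only $O(1)$ rounds, so all the statements $(P_q)$ hold together.

Choose $q_0$ with $q_0h\ge c_i+1$ for all $i\in E$. If $t$ lies in block $q-q_0$, then every target in $S(t)$ with a type in $E$ is due by time $qh$. Therefore
\[
|\hat S(t)\setminus S(t)|\le2hk+o(m),\qquad
|\hat S(t)\cap S(t)|\ge\big(M(x_-)-\epsilon/2-2h\big)k-o(m).
\]
The theorem follows on taking $h<\epsilon/8$ and $D=(q_0+2)h$.
\end{IEEEproof}

\section*{Appendix C\\ Proofs of Theorems~\ref{thm:lower} and~\ref{thm:delay}}

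Give the estimator the schedule. Also reveal the index of each target in a set that is determined by the schedule and includes all targets alive at time $0$. Let $K\subset\Sc$ be the set of revealed indices.

Let $\pi$ be the true assignment of indices to targets. Let $\pi'$ be an independent sample from its posterior law, with index sets $\Sc'$ and $S'(t)$, and put $H=\Sc\cap\Sc'\supset K$. If $p_{tj}$ is the posterior probability that $j\in S(t)$, then every estimator satisfies
\begin{equation}\label{eq:bayes}
\E|\hat S(t)\,\triangle\,S(t)|\ge\E\sum_jp_{tj}(1-p_{tj})=\E|S(t)\setminus S'(t)|\ge\E|S(t)\setminus H| .
\end{equation}

\begin{lemma}\label{lem:overlap}
W.h.p.,
\begin{equation}\label{eq:overlap}
rm\sum_{t=1}^T\Big[I\Big(\frac{|H\cap S(t)|}m\Big)-I\Big(\frac{|K\cap S(t)|}m\Big)\Big]\ge L\,|H\setminus K|-o(mL).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Stack the $d=rT=\Theta(L)$ snapshots into a vector $\yb\in\mathbb R^{md}$. Let $\mu$ be the uniform law on the assignments that agree with the revealed indices. Let $f_{\pi'}$ be the density of $\yb$ given $A$ and the assignment $\pi'$. For $K\subset J\subset\Sc$, put
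\[
Z=\sum_{\pi'}\mu(\pi')f_{\pi'}(\yb),\qquad
Z_J=\sum_{\pi':\ \Sc\cap\Sc'=J}\mu(\pi')f_{\pi'}(\yb).
\]
Given $\pi$, $A$ and $\yb$, the probability that $H=J$ is $Z_J/Z$. There are $e^{O(m)}$ sets $J$.

\emph{The numerator.} Fix $\pi$ and $J$. Condition on the columns of $A$ outside $\Sc\setminus J$ and on the amplitudes of the targets in $\Sc\setminus J$. Let $V$ be the $|\Sc|\times d$ matrix of all amplitudes divided by $\sqrt m$, with the rows in $J$ set to zero. Under this conditioning, $\yb$ is centered Gaussian with covariance
\[
\Theta_J=\bigoplus\big(A_{J\cap S(t)}A_{J\cap S(t)}^*+\sigma^2\mathrm{Id}\big)+(V^*V)\otimes\mathrm{Id},
\]
where the direct sum has one term for each snapshot. Call its density $\varphi_J$.

Each $\pi'$ counted in $Z_J$ avoids $\Sc\setminus J$, so the density $f_{\pi'}$ is fixed by the conditioning. Thus $f_{\pi'}(\yb)/\varphi_J(\yb)$ has conditional mean $1$, and
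\[
\E\frac{Z_J}{\varphi_J(\yb)}\le\mu(\Sc'\supset J)\le\Big(\frac{|\Sc|}n\Big)^{|J\setminus K|}.
\]
Also, $\yb^*\Theta_J^{-1}\yb$ is a $\chi^2_{md}$ variable, so it is below $(1-\epsilon)md$ with probability at most $e^{-\epsilon^2md/4}$. By Markov's inequality and a union bound, w.h.p.\ and for all $J$,
\begin{equation}\label{eq:num}
\log Z_J\le-L|J\setminus K|-\tfrac12\log\det\Theta_J-\tfrac{md}2\log(2\pi e)+o(mL).
\end{equation}

\emph{The determinants.} Put $\bar\Theta_J=\bigoplus\Sigma_{J\cap S(t)}$. Then $\Theta_J-\bar\Theta_J=\Delta_J\otimes\mathrm{Id}$, where
\[
\Delta_J=V^*V-\E V^*V+\operatorname{diag}\big(|S(t)|/m-\gamma\big).
\]
Apply Lemma~\ref{lem:orth} together with the inequality
\[
\|V^*V-V_0^*V_0\|_*\le\|V-V_0\|_F\big(\|V\|_F+\|V_0\|_F\big).
\]
Since $d\to\infty$, a union bound gives $\max_J\|\Delta_J\|_*=o(L)$. The eigenvalues of $\Theta_J$ and $\bar\Theta_J$ are at least $\sigma^2/2$, so their log determinants differ by at most $2m\|\Delta_J\|_*/\sigma^2=o(mL)$. By \eqref{eq:a}, both log determinants are, uniformly in $J$, equal to
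\begin{equation}\label{eq:det}
md\log v-2rm\sum_{t=1}^TI(|J\cap S(t)|/m)+o(mL).
\end{equation}

\emph{The denominator.} Let $\bar\varphi$ be the density of $\mathcal N(0,\bar\Theta_K)$. It depends only on $A$ and the revealed data. Given these, $Z$ is the density of $\yb$, so $\E[\bar\varphi(\yb)/Z]=1$. Hence $Z\ge e^{-m}\bar\varphi(\yb)$ w.h.p.

Now use the conditioning above with $J=K$, and put $B=\bar\Theta_K^{-1/2}\Theta_K\bar\Theta_K^{-1/2}$. The bound on $\Delta_K$ gives $\tr B=md+o(mL)$ and $\|B\|=O(L)$. The form $\yb^*\bar\Theta_K^{-1}\yb$ has conditional mean $\tr B$ and conditional variance $2\tr B^2=O(mL^2)$, so it equals $md+o(mL)$. Thus, w.h.p.,
\begin{equation}\label{eq:den}
\log Z\ge-\tfrac12\log\det\bar\Theta_K-\tfrac{md}2\log(2\pi e)-o(mL).
\end{equation}

By \eqref{eq:num}--\eqref{eq:den}, any set $J$ that violates \eqref{eq:overlap} by $\epsilon mL$ has $Z_J/Z\le e^{-\epsilon mL/2}$. Summing over the $e^{O(m)}$ sets proves the lemma.
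\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $K_0\subset\Sc$ consist of the indices of the targets with mark at most $x_+$, and take $K=K_0\cup S(0)$. By (S1), $|K\cap S(t)|\ge kM(x_+)-o(m)$. Define $x_t\in[0,1]$ by
\[
M(x_t)=\min\{1,|H\cap S(t)|/k\}.
\]

Let $\ell_j$ be the lifetime, in frames, of the target with index $j$. Among the subsets of $S(t)$ of a given size, $\sum_j1/\ell_j$ is least for the one with the smallest marks. Since $M^{-1}$ is uniformly continuous, (S1) and (S2) give
\[
\sum_{j\in H\cap S(t)}\frac1{\ell_j}\ge ux_t-o(u),\qquad
\sum_{j\in K_0\cap S(t)}\frac1{\ell_j}=ux_++o(u).
\]
An index $j$ lies in at most $\ell_j$ of the sets $S(t)$. Summing over $t$, we obtain
\[
|H\setminus K|\ge|H\setminus K_0|-|S(0)|\ge u\sum_{t=1}^T(x_t-x_+)-k-o(m).
\]
Insert this in \eqref{eq:overlap} and divide by $rmT$. Since $Lk/(rmT)\to\lambda/W$, w.h.p.
\[
\frac1T\sum_{t=1}^T\big[\Phi(x_+)-\Phi(x_t)\big]\le\frac\lambda W+o(1).
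\]

Every term of this sum is nonnegative. Because $x_+$ is the largest maximizer, there is $\theta>0$, independent of $W$, such that a term is at least $\theta$ whenever $M(x_t)\ge M(x_+)+\epsilon/2$. Hence, w.h.p.,
\[
\frac1T\sum_{t=1}^TM(x_t)\le M(x_+)+\frac\epsilon2+\frac\lambda{W\theta}+o(1).
\]
Finally, $|S(t)\setminus H|\ge k(1-M(x_t))-o(m)$. The theorem follows from \eqref{eq:bayes} with $W_0=2\lambda/(\epsilon\theta)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:delay}]
Put $a_0=\lambda/(\gamma g(\gamma))$. We may assume $D<a_0$. Choose $a$ with $D<a<\min\{a_0,D+1\}$, and reveal all targets except those born in the last $\lfloor a\ell\rfloor$ frames. Since $a<W$, the hidden targets are born after time $0$.

Each hidden target appears in at most $a\ell$ observed frames, and $I'\le g(\gamma)+o(1)$ on the relevant range. The left side of \eqref{eq:overlap} is therefore at most
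\[
r\,a\ell\,\big(g(\gamma)+o(1)\big)|H\setminus K|=\big(a/a_0+o(1)\big)L\,|H\setminus K| .
\]
As $a<a_0$, Lemma~\ref{lem:overlap} gives $|H\setminus K|=o(m)$. At $t=T-\lfloor D\ell\rfloor$, there are $(a-D)k+o(m)$ hidden targets alive. By \eqref{eq:bayes}, the limit inferior in the theorem is at least $a-D$. Now let $a$ increase to $\min\{a_0,D+1\}$.
\end{IEEEproof}

\end{document}
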